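# Three Rank Tests Inside Cox's Ridge Regression, and a Cubic Dimension Limit for Broken Adaptive Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox's broken adaptive ridge (CoxBAR) regression starts from a ridge estimator whose penalty $\xi$ is usually treated as immaterial. This paper determines what $\xi$ controls when the dimension $p$ far exceeds the sample size $n$. We show that the ridge estimator is asymptotically a vector of linear rank statistics, and that $\xi$ chooses the scores. They are log-rank scores if $p/\xi\ll1$, normal scores if $1\ll p/\xi\ll n^2$, and Wilcoxon scores if $p/\xi\gg n^2$. This holds, with explicit modifications, under right censoring, and it requires no regression model. For Gaussian covariates we then obtain the exact threshold at which CoxBAR loses each signal in each regime. With the penalty $\lambda=\ln n$ and no screening, the largest dimension at which some $\xi\ge1$ gives the oracle property is $\{\kappa+o(1)\}n^3/(\ln n)^{1/3}$, and we identify $\kappa$.

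## 1. Introduction

Survival studies often record many more covariates than subjects. A scalable method for selecting among them is the CoxBAR regression of Kawaguchi, Suchard, Liu and Li (2017). It fits a Cox ridge regression with penalty $\xi_n$, and then repeatedly refits with penalties inversely proportional to the squares of the current coefficients. Those authors prove oracle properties when $p_n^4/n\to0$. They find numerically that the limit hardly depends on $\xi_n$ until $\xi_n$ is very large, and they use $\xi_n=1$. When $p_n\gg n$, they screen the covariates first.

This leaves two questions. First, what does the initial estimator compute when $p_n\gg n$? The covariates can then rank the survival times perfectly, so only the penalty keeps the estimator finite. Second, how large can $p_n$ and $\xi_n$ be before the iteration fails to recover from this start?

This paper answers both questions. The initial estimator computes a rank test for each covariate, and the test changes from log-rank to van der Waerden to Wilcoxon as $\xi_n$ decreases. Perfect ranking also inflates the coefficients. For a fixed signal and $\xi_n=1$, a least squares ridge coefficient has order $n/p_n$, whereas the Cox coefficient can be larger by a factor exceeding $n$. This inflation lets CoxBAR work in nearly cubic dimension.

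Cox ridge regression is due to Verweij and van Houwelingen (1994). For $p_n$ proportional to $n$, it has been studied by the replica method (Sheikh and Coolen, 2019; Massa and Coolen, 2024). In the same range, Ye, Zhang and Zhou (2022) study the unpenalized estimator and Massa (2025) treats a piecewise exponential model. Our reduction to a problem without covariates uses the near orthogonality of high-dimensional observations (Hall, Marron and Neeman, 2005). In binary classification this geometry makes the maximum margin and least squares fits coincide (Hsu, Muthukumar and Xu, 2021). Of our three limits, the log-rank limit is the expected first-order expansion, and the Wilcoxon limit agrees with the principle that a vanishing penalty maximizes a margin (Rosset, Zhu and Hastie, 2003). To our knowledge, the normal scores limit, the transition at $n^2$, and the censored forms of the last two scores are new.

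Existing oracle theorems for broken adaptive ridge assume $p_n<n$ or use screening (Kawaguchi et al., 2017; Dai et al., 2018; Sun et al., 2020). Cubadda, Margaritella and Prifti (2026) allow polynomial dimension for least squares autoregressions and derive error bounds from the fixed-point equations. We follow the recursion from its actual start and determine which fixed point it reaches. The fact that reweighting squares small coefficients, so that the start matters, is known from Gorodnitsky and Rao (1997) and Frommlet and Nuel (2016).

Section 2 defines the estimators and states the results. Section 3 works out an example, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1. The initial ridge estimator and its large sample properties

#### 2.1.1. The estimator

Subject $i$ has outcome $O_i=(\tilde T_i,\delta_i)$, where $\tilde T_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. Its time-independent covariates form row $i$ of the $n\times p_n$ matrix $X$, whose columns are $\mathbf x_{[,j]}$. Label the subjects so that $\tilde T_1<\dots<\tilde T_n$, and suppose that $d_n=\sum_i\delta_i\ge1$. The log-partial likelihood of a linear predictor $\eta\in\mathbb R^n$ is
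$$l(\eta)=\sum_i\delta_i\Big(\eta_i-\ln\sum_{k\ge i}e^{\eta_k}\Big).$$
For deterministic $\xi_n,\lambda_n>0$, define
$$\hat\beta^{(0)}=\arg\min_\beta\{-2l(X\beta)+\xi_n\|\beta\|_2^2\},$$
$$\hat\beta^{(k)}=\arg\min_\beta\Big\{-2l(X\beta)+\lambda_n\sum_j\beta_j^2/(\hat\beta_j^{(k-1)})^2\Big\},\qquad k\ge1.$$
A coefficient that equals zero stays at zero. The CoxBAR estimator is $\hat\beta=\lim_k\hat\beta^{(k)}$.

**Theorem 2.1 (Size bound).** *For every such data set, $\xi_n\|\hat\beta^{(0)}\|_2^2\le d_n-1+(n-d_n)/e$. If $\hat\beta$ exists, then $\lambda_n\|\hat\beta\|_0$ satisfies the same bound.*

In particular, CoxBAR with $\lambda_n=\ln n$ always selects fewer than $n/\ln n$ covariates.

#### 2.1.2. Rank score representation

Write $\langle x,y\rangle_n=x^Ty/n$, with norm $\|\cdot\|_n$. We use the following conditions.

**(C1)** Before relabelling, the $O_i$ are independent with a common law $P$ that does not depend on $n$. The distribution function $F$ of $\tilde T$ is continuous, and $\pi_1=P(\delta=1)>0$.

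**(C2)** $\|XX^T/p_n-I\|_2\to0$ in probability.

Condition (C2) holds if $p_n/n\to\infty$ and the entries of $X$ are independent, standardized and uniformly sub-Gaussian (Vershynin, 2018, Theorem 4.6.1). Neither condition specifies how the outcome depends on the covariates.

Let $F_1(t)=P(\tilde T\le t,\delta=1)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$. For a score $\psi\in L^2(P)$, the corresponding capital letter denotes its cumulative version, $\Psi(t)=E\{\psi(O)I(\tilde T<t)\}$. Define
$$\mathcal C=\{\psi\in L^2(P):E\psi=0,\ \psi(\cdot,0)\le0,\ \Psi\ge0\}.$$
The log-rank score is $\psi_L(t,\delta)=\delta-\int_0^tdF_1/(1-F)$. The other two scores are elements of $\mathcal C$ of the form
$$\psi(t,1)=h(t),\qquad\psi(t,0)=\min\{h(t),0\},\tag{1}$$
where $h$ is nonincreasing with values in $[-\infty,\infty]$.

- The *normal score* $\psi_N$ solves $\Psi\,d(-h)=dF_1$. Lemma A.4 shows that it exists and is unique.
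- The *Wilcoxon score* $\psi_W$ has $h=u_0-F_1$, with the constant $u_0$ chosen so that $E\psi_W=0$.

Put $\ell(\tau)=1+\max\{0,\ln(\tau/n^2)\}$ and
$$s(\tau)=\begin{cases}1,&\tau\le1,\\ \tau^{-1/2},&1\le\tau\le n^2,\\ n\ell(\tau)/\tau,&\tau\ge n^2.\end{cases}$$
Let $\tau_n=p_n/\xi_n$, $\ell_n=\ell(\tau_n)$, $s_n=s(\tau_n)$ and $b_n=ns_n/\xi_n$. We distinguish three regimes.

| Regime | Definition | Score | Uncensored form, $u=F(t)$ | $b_n$ |
|---|---|---|---|---|
| L | $\tau_n\to0$ | $\psi_L$ | $1+\ln(1-u)$ | $n/\xi_n$ |
| N | $\tau_n\to\infty,\ \tau_n/n^2\to0$ | $\psi_N$ | $\Phi^{-1}(1-u)$ | $n/\sqrt{p_n\xi_n}$ |
| W | $\tau_n/n^2\to\infty$ | $\psi_W$ | $1/2-u$ | $n^2\ell_n/p_n$ |

**Theorem 2.2 (Three rank tests).** *Assume (C1), (C2) and one of the three regimes. Let $\psi$ be its score and $\boldsymbol\psi=(\psi(O_i))_{i\le n}$. Then, in probability:*

*(a) $\|X\hat\beta^{(0)}/(\tau_ns_n)-\boldsymbol\psi\|_n\to0$.*

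*(b) $\|\hat\beta^{(0)}-b_nX^T\boldsymbol\psi/n\|_2/\|\hat\beta^{(0)}\|_2\to0$. Moreover, uniformly in $j$,*
$$\hat\beta^{(0)}_j/b_n=\langle\mathbf x_{[,j]},\boldsymbol\psi\rangle_n+o_p(1)\|\mathbf x_{[,j]}\|_n.$$

*(c) In regime N, $\xi_n\|\hat\beta^{(0)}\|_2^2/d_n\to1$.*

For a binary covariate and uncensored data, part (b) gives the two-sample log-rank, van der Waerden and Wilcoxon statistics. The default $\xi_n=1$ lies in regime N throughout $n\ll p_n\ll n^2$. Part (c) shows that, without censoring, the first bound in Theorem 2.1 is asymptotically attained.

### 2.2. CoxBAR for ultrahigh-dimensional data without screening

#### 2.2.1. Oracle properties

We now add a model.

**(C3)** The subjects are independent, $\mathbf x\sim N(0,I_{p_n})$, and $T$ has conditional cumulative hazard $H_0(t)\exp(\mathbf x^T\beta_0)$, with $H_0$ finite and continuous. The censoring time is independent of $(\mathbf x,T)$. The first $q\ge1$ entries of $\beta_0$, denoted $\beta_{01}$, are nonzero and the rest are zero. None of $q$, $\beta_{01}$, $H_0$ or the censoring law depends on $n$.

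**(C4)** $p_n/n\to\infty$, $\ln p_n=O(\ln n)$, $\xi_n\ge1$, and $1\le\lambda_n=n^{o(1)}$.

**(C5)** $b_n=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$.

Let $v=\beta_{01}/\|\beta_{01}\|_2$ and $z=\mathbf x^T\beta_0/\|\beta_0\|_2$. We need one variant of the normal score,
$$\psi_*=\arg\min_{\psi\in\mathcal C}\Big\{\frac12\|\psi\|^2+\frac{\langle\psi,\psi_W\rangle^2}{\|\psi_W\|^2}-\int\ln\Psi\,dF_1\Big\}.\tag{2}$$
Without the middle term, the minimizer would be $\psi_N$. Let $c_L,c_N,c_W,c_*$ be the values of $E\{z\psi(O)\}$ at the four scores. All four are positive by Lemma A.5. Finally, put
$$D_n=\frac{\lambda_n\ell_n^{1/3}}{nb_n},$$
and define thresholds $\kappa_j$, $j\le q$, by the following table.

| Regime | $D_n$ | $\kappa_j$ |
|---|---|---|
| L | $\lambda_n\xi_n/n^2$ | $v_j^2c_L^2$ |
| N | $\lambda_n\sqrt{p_n\xi_n}/n^2$ | $v_j^2c_Lc_N$ |
| W | $\lambda_np_n/(n^3\ell_n^{2/3})$ | $(v_j^4c_Lc_*c_W^2/\lVert\psi_W\rVert)^{2/3}$ |

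We say that CoxBAR *fits the model* $S$ if two things hold. With probability tending to one, $\hat\beta$ exists and has support $S$. Also, $\hat\beta_S$ differs by $O_p(\lambda_n/n)$ from the maximum partial likelihood estimator based on the covariates in $S$. For $S=\{1,\dots,q\}$ this is the oracle property, since $\lambda_n/n=o(n^{-1/2})$.

**Theorem 2.3 (Selection thresholds).** *Assume (C1), (C3) and (C4).*

*(a) If $D_n\to0$ and (C5) holds, CoxBAR has the oracle property.*

*(b) If $D_n\to\infty$, then $\Pr(\hat\beta=0)\to1$.*

*(c) Suppose that $D_n\to D\in(0,\infty)$ in regime L, N or W. If $\kappa_j<D$, then $\Pr(\lim_k\hat\beta_j^{(k)}=0)\to1$. If no $\kappa_j$ equals $D$, then CoxBAR fits the model $\{j\le q:\kappa_j>D\}$.*

The constants reflect the successive stages of the algorithm. Near zero, reweighting squares a coefficient and multiplies it by its log-rank statistic divided by $\lambda_n$. A signal therefore needs an initial value of order at least $\lambda_n/n$. Near the threshold in regime W there is an extra stage: the noise covariates still rank the subjects almost perfectly in the first reweighted fit. The algorithm then uses $\psi_W$, $\psi_*$ and $\psi_L$ in turn, which accounts for the exponent $2/3$.

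#### 2.2.2. Selection of tuning parameters

Let $\kappa$ and $\bar\kappa$ be the smallest and largest thresholds of regime W, and let $p_n^*=n^3/(\ln n)^{1/3}$.

**Theorem 2.4 (Dimension limit).** *Assume (C1), (C3) and (C4), with $\lambda_n=\ln n$.*

*(a) If $\limsup p_n/p_n^*<\kappa$, CoxBAR has the oracle property with*
$$\xi_n=\begin{cases}\min(n^{7/4},\,n^{7/2}/p_n),&p_n<n^{11/4},\\ 1,&p_n\ge n^{11/4}.\end{cases}$$

*(b) If $\liminf p_n/p_n^*>\kappa$, then for every sequence $\xi_n\ge1$ the probability of selecting the true model tends to zero. If $\liminf p_n/p_n^*>\bar\kappa$, then $\Pr(\hat\beta=0)\to1$.*

## 3. An example

Suppose that all censoring occurs after the period in which events occur, as when censoring is caused only by the end of the study. Let $\pi_1<1$ and $u=F(t)$.

The score $\psi_W$ equals $\pi_1-\pi_1^2/2-u$ for an event and $-\pi_1^2/2$ for a censored subject. To obtain $\psi_N$, let $x>0$ solve
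$$\pi_1\phi(x)=(1-\pi_1)x\Phi(x),$$
and put $\alpha=\pi_1/\Phi(x)$. Then $\psi_N$ equals $\Phi^{-1}(1-u/\alpha)$ for an event and $-x$ for a censored subject. Indeed, this score has mean zero and satisfies $\Psi=\alpha\phi(h)$ during the event period, so that $\Psi\,d(-h)=du$ there.

Both scores tie the censored subjects with the last event. They therefore differ from the usual censored rank scores, which average over the unobserved ranks. Rare events do not remove the differences between the regimes. As $\pi_1\to0$, we have $\psi_L=\delta+O(\pi_1)$, and direct integration shows that the squared correlations of $\psi_N$ and $\psi_W$ with $\psi_L$ tend to $2/\pi$ and $3/4$.

## 4. Discussion

When $p_n\gg n$, the initial penalty determines both the rank statistic from which CoxBAR starts and its scale. Under (C5), the limit is asymptotically insensitive to $\xi_n$ while $D_n\to0$. As $D_n$ crosses the thresholds, the signals disappear in increasing order of size.

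Theorems 2.1 and 2.2 need no regression model. Theorems 2.3 and 2.4 use independent Gaussian covariates and a fixed number of signals. Condition (C5) holds automatically near and beyond every threshold, but it excludes starts with little shrinkage. In particular, we do not prove the oracle property for $\xi_n=1$ when $n\ll p_n\le n^{5/2}$, and Theorem 2.4 uses a larger $\xi_n$ there. The boundary case $D=\kappa_j$ is also not treated. Finally, the approximations in regime W depend on a logarithm being large, so their constants may be inaccurate at moderate sample sizes.

## A. Supplementary Material

We often omit the subscript $n$ from $p,\xi,\lambda,\tau,s,\ell$ and $b$.

### A.1. Proof of Theorem 2.1

Given $\eta$, put
$$S_i=\sum_{k\ge i}e^{\eta_k},\qquad\Lambda_i=\sum_{k\le i}\delta_k/S_k,\qquad m_i=e^{\eta_i}\Lambda_i.$$
The gradient $g=\nabla l(\eta)$ is the vector of martingale residuals $g_i=\delta_i-m_i$. Let $G_i=\sum_{k<i}g_k$ and $y_i=-\ln\Lambda_i$. Let $i_0$ index the first event, so that $g_i=0$ for $i<i_0$.

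**Lemma A.1 (Cumulative residuals).** *We have $G_i\ge0$, $G_{n+1}=0$ and $\|g\|_1\le2n$. Moreover,*
$$\eta_i=y_i+\ln m_i\quad(i\ge i_0),\qquad y_{i-1}-y_i=\delta_i\ln(1+1/G_i)\quad(i>i_0),\tag{A.1}$$
$$\eta^Tg\le\sum_{i>i_0}\delta_iG_i\ln(1+1/G_i)+\sum_{\delta_i=0}|g_i|\ln\frac1{|g_i|}\le d_n-1+\frac{n-d_n}e.\tag{A.2}$$
*If $g'=\nabla l(\eta')$, then*
$$\|g-g'\|_1^2\le-n(g-g')^T(\eta-\eta').\tag{A.3}$$

**Proof.** Induction gives $G_i=S_i\Lambda_{i-1}$, where $\Lambda_0=S_{n+1}=0$. Hence $G_i\ge0$, $G_{n+1}=0$, $\sum m_i=d_n$ and $\|g\|_1\le2d_n$. It also gives $\Lambda_i/\Lambda_{i-1}=1+\delta_i/G_i$, which proves (A.1). Summation by parts yields
$$\eta^Tg=\sum_{i>i_0}G_i(y_{i-1}-y_i)+\sum_{i\ge i_0}g_i\ln m_i.$$
For an event, $g_i\ln m_i=(1-m_i)\ln m_i\le0$. For a censored subject, $m_i=|g_i|$. The bounds $x\ln(1+1/x)\le1$ and $x\ln(1/x)\le1/e$ now give (A.2).

Apply the same summation to $(g-g')^T(\eta-\eta')$. Since $\ln(1+1/x)$ is decreasing,
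$$-(g-g')^T(\eta-\eta')\ge\sum_{i\ge i_0}(m_i-m_i')\ln(m_i/m_i')\ge4\sum_i\big(\sqrt{m_i}-\sqrt{m_i'}\big)^2.$$
The Cauchy–Schwarz inequality and $\sum(\sqrt{m_i}+\sqrt{m_i'})^2\le4n$ give (A.3). $\Box$

**Proof of Theorem 2.1.** Let $g^{(k)}=\nabla l(X\hat\beta^{(k)})$. The score equations are
$$\hat\beta^{(0)}=X^Tg^{(0)}/\xi,\qquad\hat\beta_j^{(k)}=(\hat\beta_j^{(k-1)})^2\,\mathbf x_{[,j]}^Tg^{(k)}/\lambda.\tag{A.4}$$
Thus $\xi\|\hat\beta^{(0)}\|_2^2=(X\hat\beta^{(0)})^Tg^{(0)}$ and, with $0/0=0$,
$$\lambda\sum_j(\hat\beta_j^{(k)}/\hat\beta_j^{(k-1)})^2=(X\hat\beta^{(k)})^Tg^{(k)}.\tag{A.5}$$
Apply (A.2), and note that the ratio in (A.5) tends to one whenever $\hat\beta_j\ne0$. $\Box$

### A.2. Proof of Theorem 2.2

We first establish three lemmas. For a positive semidefinite matrix $K$, let $g(K)$ be the solution of $g=\nabla l(Kg)$. It exists and is unique, because $K^{1/2}g$ must minimize the strictly convex function $w\mapsto-2l(K^{1/2}w)+\|w\|_2^2$, and the minimizer supplies a solution. By (A.4), $g^{(0)}=g(XX^T/\xi)$.

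Write $g_L=\nabla l(0)$. Its entries satisfy
$$|g_{L,i}|\le1+\ln\{n/(n-i+1)\},\tag{A.6}$$
so $\|g_L\|_n=O(1)$.

**Lemma A.2 (Stability).** *If $K'$ is positive definite, then*
$$\|g(K')-g(K)\|_2\le\|K'-K\|_2\,\|g(K)\|_2/\operatorname{eigen}_{\min}(K').$$
*Also, $g(K)^TKg(K)\le g_L^TKg_L$ and $\|g(K)-g_L\|_1=O(n\|K\|_2^{1/2})$.*

**Proof.** With $\Delta=g(K')-g(K)$, (A.3) gives $\Delta^TK'\Delta\le\Delta^T(K-K')g(K)$. This proves the first claim. With $\Delta=g(K)-g_L$, it gives
$$0\le\|\Delta\|_1^2/n\le-\Delta^TK(g_L+\Delta)\le g_L^TKg_L/4.$$
This proves the last claim. It also shows that $g(K)^TKg(K)\le g_L^TKg(K)$, and the middle claim follows by Cauchy–Schwarz. $\Box$

A superscript $M$ denotes truncation to $[-M,M]$. For an extended-valued nonincreasing function $h$, the measure $d(-h)$ means the increasing limit of $d(-h^M)$. We use the convention $0\cdot\infty=0$.

**Lemma A.3 (Integration by parts).** *Suppose that $h$ is nonincreasing and that $\zeta\in L^2(P)$ satisfies $\zeta(t,1)=h(t)$ and $\zeta(t,0)\le h(t)$ almost everywhere. For every $\psi\in\mathcal C$,*
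$$\langle\zeta,\psi\rangle=\int\Psi\,d(-h)+E\{(1-\delta)(h-\zeta)|\psi|\}.$$

**Proof.** Since $E\psi=0$, Fubini's theorem gives $\langle h^M,\psi\rangle=\int\Psi\,d(-h^M)$. Since $\psi(\cdot,0)\le0$, the identity holds for $\zeta^M$ and $h^M$. Let $M\to\infty$, using dominated convergence on the left and monotone convergence on the right. $\Box$

We may take the outcomes from a single infinite sample. Fix a realization whose empirical law converges weakly to $P$; almost every realization has this property.

Say that vectors $\gamma_n\in\mathbb R^n$ *converge weakly* to $\gamma\in L^2(P)$ if $\|\gamma_n\|_n$ is bounded and $n^{-1}\sum_i\gamma_{ni}\varphi(O_i)\to\langle\gamma,\varphi\rangle$ for every bounded continuous $\varphi$. Say that they *converge strongly* if, in addition, $\|\gamma_n\|_n\to\|\gamma\|$.

The usual Hilbert space facts follow by approximation with continuous functions. Bounded sequences have weakly convergent subsequences, the norm is lower semicontinuous, and the inner product of a weakly and a strongly convergent sequence converges. Because $F$ is continuous, weak convergence and Cauchy–Schwarz also give
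$$\max_i|\Gamma_{ni}-\Gamma(\tilde T_i)|\to0,\qquad\text{where }\Gamma_{ni}=n^{-1}\sum_{k<i}\gamma_{nk}.\tag{A.7}$$

**Lemma A.4 (Limits of the residuals).** *Let $\tau=\tau_n>0$ be any sequence, and let $A_n$ be symmetric with $I\preceq A_n\preceq3I$. Put $\gamma_n=g(\tau A_n)/s(\tau)$.*

*(a) The sequence $\|\gamma_n\|_n$ is bounded. Every weak limit point $\gamma$ belongs to $\mathcal C$ and satisfies $\int\Gamma\,dF_1>0$.*

*(b) In regime L, $\gamma_n\to\psi_L$ weakly. The convergence is strong if $A_n=I$.*

*(c) In regime N, $\gamma_n\to\psi_N$ strongly if $A_n=I$. If instead $A_n=I+2\chi_n\chi_n^T/n$, where $\chi_n\to\psi_W/\|\psi_W\|$ strongly, then $\gamma_n\to\psi_*$ strongly. Both scores exist and are unique.*

*(d) In regime W with $A_n=I$, $\gamma_n\to\psi_W$ strongly.*

**Proof.** Write $g=s\gamma_n$ and $\eta=\tau A_ng$, so that $G_i=ns\Gamma_{ni}$.

*Step 1: boundedness.* For $\tau\le1$, use Lemma A.2. For $1\le\tau\le n^2$, use $\tau\|g\|_2^2\le\eta^Tg\le n$. For $\tau\ge n^2$, we have $e^{-\ell}\le ns=\ell e^{1-\ell}\le1$. Hence
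$$G_i\ln(1+1/G_i)\le ns(\ell\Gamma_{ni}+1),\qquad|g_i|\ln(1/|g_i|)\le s\{|\gamma_{ni}|(\ell+\ln n)+1\}.$$
Dividing (A.2) by $\tau ns^2=n^2\ell s$ gives
$$\|\gamma_n\|_n^2\le\frac1n\sum_i\delta_i\Gamma_{ni}+\frac1\ell+\frac{\|\gamma_n\|_n(\ell+\ln n)+1}{n\ell}.\tag{A.8}$$
Since $\Gamma_{ni}\le\|\gamma_n\|_n$, boundedness follows.

Pass to a subsequence on which $\gamma_n\to\gamma$ weakly and both $\tau$ and $\tau/n^2$ converge in $[0,\infty]$. Lemma A.1 and (A.7) show that $\gamma\in\mathcal C$.

*Step 2: bounded $\tau$.* Here $\|\eta\|_n$ and $\|g\|_n$ are bounded. Suppose that $\int\Gamma\,dF_1=0$. Choose $t_1<t_2$ with $\Gamma(t_1)=0$ and $0<F_1(t_1)<F_1(t_2)<\pi_1$. Regard $\Lambda$ as a right-continuous step function of time.

A positive fraction of the subjects have events in $(t_1,t_2]$, and their average $G_i$ is $o(n)$. By (A.1) and Jensen's inequality, $\Lambda(t_2)/\Lambda(t_1)\to\infty$. A positive fraction of the subjects are followed beyond $t_2$, so one of them has bounded $m_i$ and $|\eta_i|$. Thus $\Lambda(t_2)\le m_ie^{-\eta_i}=O(1)$, and $\Lambda(t_1)\to0$.

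It follows that $m_i=o(1)$ for all but $o(n)$ of the subjects with $\tilde T_i\le t_1$. Since $\|m\|_n$ is bounded, $n^{-1}\sum_{\tilde T_i\le t_1}g_i\to F_1(t_1)>0$. This contradicts $\Gamma(t_1)=0$ and proves (a) for bounded $\tau$.

The Nelson–Aalen estimator converges uniformly where $F$ is bounded away from one. Together with (A.6), this gives $g_L\to\psi_L$ strongly. If $\tau\to0$, Lemma A.2 gives $\|g-g_L\|_1=o(n)$, and also $\|g\|_n\le\|g_L\|_n$ when $A_n=I$. This proves (b).

*Step 3: the limiting slope when $\tau\to\infty$.* Now $s\to0$ and $\sigma=\tau s\to\infty$. Put
$$\zeta_n=\eta/\sigma=A_n\gamma_n,\qquad h_n(t)=-\sigma^{-1}\ln\Lambda(t).$$
Along a further subsequence, $\zeta_n\to\zeta$ weakly. By Helly's theorem we may also assume that $h_n\to h$ pointwise, with $h$ nonincreasing and extended-valued.

All but $o(n)$ subjects have $|g_i|\le1/2$. For these subjects, (A.1) gives $|\zeta_{ni}-h_n(\tilde T_i)|\le\sigma^{-1}\ln2$ if $\delta_i=1$, and $\zeta_{ni}\le h_n(\tilde T_i)$ if $\delta_i=0$. By Cauchy–Schwarz, the other subjects do not affect the weak limit.

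Hence, almost everywhere on any interval $[t_1,t_2]$, we have $h(t_2)\le\zeta(\cdot,1)\le h(t_1)$ and $\zeta(\cdot,0)\le h(t_1)$. Shrinking the intervals shows that $\zeta$ and $h$ satisfy the hypothesis of Lemma A.3. In particular, $h$ is finite $F_1$-almost everywhere.

By (A.1), whenever $h_n(t_1)$ is finite,
$$h_n(t_1)-h_n(t_2)=\frac1n\sum_{t_1<\tilde T_i\le t_2}\delta_if_n(\Gamma_{ni}),\qquad f_n(x)=\frac n\sigma\ln\Big(1+\frac1{nsx}\Big).$$
The decreasing functions $f_n$ converge locally uniformly on $(0,\infty)$ to a function $f$. In regime N, $f(x)=1/x$. In regime W, $f(x)=1$. If $\tau/n^2$ has a finite positive limit, then $f(x)=C\ln(1+C'/x)$ with $C,C'>0$.

Use (A.7) to bound $\Gamma_{ni}$ by $\Gamma(\tilde T_i)+\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives
$$d(-h)\ge f(\Gamma)\,dF_1,\qquad\text{where }f(0)=f(0+).\tag{A.9}$$
Outside regime W, $f(0)=\infty$. Since $h$ is finite on an interval of full $F_1$-measure, $\Gamma>0$ holds $F_1$-almost everywhere. This proves (a) outside regime W.

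*Step 4: regime W.* Inequality (A.8), Lemma A.3 and (A.9) give
$$\limsup\|\gamma_n\|_n^2\le\int\Gamma\,dF_1,\qquad\langle\zeta,\psi\rangle\ge\int\Psi\,dF_1\quad(\psi\in\mathcal C).$$
The score $\psi_0=\delta(\pi_1/2-F_1)$ lies in $\mathcal C$ and has $\Psi_0=F_1(\pi_1-F_1)/2$. Taking $\psi=\psi_0$ shows that $\zeta\ne0$. The first inequality then gives $\int\Gamma\,dF_1>0$, which completes (a).

If $A_n=I$, then $\zeta=\gamma$. Taking $\psi=\gamma$ gives strong convergence and $\|\gamma\|^2=\int\Gamma\,dF_1$. The score $\psi_W$ belongs to $\mathcal C$, since it has mean zero and is first nonnegative and then nonpositive in time. Lemma A.3 gives $\|\psi_W\|^2=\int\Psi_W\,dF_1$ and $\langle\psi_W,\gamma\rangle\ge\int\Gamma\,dF_1$. Thus $\langle\gamma,\psi_W\rangle$ is at least as large as both squared norms, and $\gamma=\psi_W$. This proves (d).

*Step 5: regime N.* In the two cases of (c), $\zeta=A\gamma$, where $A=I$ or $A=I+2\chi\otimes\chi$ with $\chi=\psi_W/\|\psi_W\|$. Since $x\ln(1/x)\le\sqrt x$, (A.2) gives
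$$\langle A_n\gamma_n,\gamma_n\rangle_n\le d_n/n+\|g\|_n^{1/2}\to\pi_1.$$
Lemma A.3 and (A.9) give $\langle A\gamma,\gamma\rangle\ge\pi_1$. The convergence is therefore strong, and
$$\langle A\gamma,\gamma\rangle=\pi_1,\qquad\langle A\gamma,\psi\rangle\ge\int(\Psi/\Gamma)\,dF_1\quad(\psi\in\mathcal C).\tag{A.10}$$

Let $J(\psi)=\frac12\langle A\psi,\psi\rangle-\int\ln\Psi\,dF_1$. The bound $-\ln\Gamma\le-\ln\Psi_0+\Psi_0/\Gamma$ shows that $J(\gamma)<\infty$. By (A.10) and $\ln x\le x-1$,
$$J(\psi)-J(\gamma)\ge\tfrac12\langle A(\psi-\gamma),\psi-\gamma\rangle\qquad(\psi\in\mathcal C).$$
So any solution of (A.10) in $\mathcal C$ is the unique minimizer of $J$. The limit does not depend on the subsequence, and in the second case it is $\psi_*$.

If $A=I$, equality in Lemma A.3 with $\psi=\gamma$ forces $\Gamma\,d(-h)=dF_1$ and $(h-\gamma)|\gamma|=0$ on censored outcomes. Since $\gamma\le\min(h,0)$ there, $\gamma$ has the form (1). Conversely, Lemma A.3 shows that every score in $\mathcal C$ with these properties solves (A.10). This identifies $\psi_N$ and proves (c). $\Box$

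**Proof of Theorem 2.2.** By (C2) and Lemma A.2,
$$\|g^{(0)}-g(\tau I)\|_n=o_p(s).\tag{A.11}$$
This holds for any sequence $\tau$. In each regime, $g(\tau I)/s\to\psi$ strongly by Lemma A.4. By the strong law, $\boldsymbol\psi\to\psi$ strongly almost surely. Hence $\|g^{(0)}/s-\boldsymbol\psi\|_n=o_p(1)$, and $\psi\ne0$.

Parts (a) and (b) follow from $\hat\beta^{(0)}=X^Tg^{(0)}/\xi$, (C2) and Cauchy–Schwarz. In regime N, $\xi\|\hat\beta^{(0)}\|_2^2/n\to\|\psi_N\|^2=\pi_1$, which gives (c). $\Box$

### A.3. Proof of Theorem 2.3

In parts (b) and (c), $b=\lambda\ell^{1/3}/(nD_n)\le n^{-1+o(1)}$. We may therefore assume (C5) throughout.

Partition $X=(X_1,Z)$ and $\hat\beta^{(k)}=(a^{(k)},\theta^{(k)})$ into signal and noise parts. Standard Gaussian bounds give (C2) and
$$\|X_1\|_2=O_p(\sqrt n),\qquad\|Z\|_2=O_p(\sqrt p),\qquad B:=\max_{i,j}|x_{ij}|=O_p(\sqrt{\ln n}).$$

Let $r_0=\|\beta_0\|_2$, and let $\mu_t(r)$ be the mean of the density proportional to
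$$\exp\{-z^2/2+rz-H_0(t)e^{r_0z}\}.$$
The derivative $\partial_r\mu_t$ is the variance of this density. It lies in $(0,1]$, because a density $e^{-V}$ with $V''\ge1$ has variance at most one (Brascamp and Lieb, 1976).

**Lemma A.5 (Positive drift).** *Let $\gamma_n$ be as in Lemma A.4, with $\tau$ and $A_n$ depending only on the outcomes. For $j\le q$,*
$$\langle\mathbf x_{[,j]},\gamma_n\rangle_n=v_jc_n+o_p(1),$$
*where $0<\liminf c_n\le\limsup c_n<\infty$ almost surely. If $\gamma_n\to\gamma$ weakly, then $c_n\to E\{z\gamma(O)\}$.*

**Proof.** Let $\zeta=E(z\mid O)$ and $c_n=n^{-1}\sum_i\zeta(O_i)\gamma_{ni}$. We have $E(x_j\mid O)=v_j\zeta$. Given the outcomes, the remainder is therefore centred, with variance at most
$$\|\gamma_n\|_n^2\,\max_i\operatorname{Var}(x_{ij}\mid O_i)/n.$$
This tends to zero almost surely, because the conditional variances are i.i.d. and integrable.

Along any weakly convergent subsequence, $c_n\to\langle\zeta,\gamma\rangle$. Now $\zeta(t,1)=\mu_t(r_0)$ and $\zeta(t,0)=\mu_t(0)\le\mu_t(r_0)$. The function $h(t)=\mu_t(r_0)$ is strictly decreasing in $H_0(t)$, with derivative $-\operatorname{Cov}(z,e^{r_0z})$ under the density above. Thus $d(-h)$ charges every interval that $F_1$ charges. Since $\Gamma$ is continuous, Lemmas A.3 and A.4(a) give $\langle\zeta,\gamma\rangle\ge\int\Gamma\,d(-h)>0$. $\Box$

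**Lemma A.6 (Noise coefficients).** *We have $\|\theta^{(0)}\|_\infty=O_p(b\sqrt{\ln n/n})$, and hence $\omega:=2nB\|\theta^{(0)}\|_\infty=O_p(n^{-\epsilon}\ln n)$. Moreover,*
$$2nB\|\theta^{(k)}\|_\infty\le\omega^{2^k}\quad(k\ge0),\qquad\|Z\theta^{(k)}\|_\infty\le\omega^{2^{k-2}}\quad(k\ge2).$$

**Proof.** By (A.4), (A.11) and Lemma A.4(a), $\|\theta^{(0)}\|_2=O_p(b\sqrt{p/n})$. Multiplying $Z$ on the right by an orthogonal matrix preserves the law of the data and rotates $\theta^{(0)}$. The direction of $\theta^{(0)}$ is therefore uniform, so $\|\theta^{(0)}\|_\infty=O_p(\sqrt{\ln p/p})\|\theta^{(0)}\|_2$. This proves the first claim.

Next, (A.4) and $\|g^{(k)}\|_1\le2n$ give $\|\theta^{(k)}\|_\infty\le2nB\|\theta^{(k-1)}\|_\infty^2$. This proves the bound on $\theta^{(k)}$. Finally, by (A.5) the vector of successive ratios has Euclidean norm at most $\sqrt n$. Hence
$$\|Z\theta^{(k)}\|_\infty\le B\|\theta^{(k)}\|_1\le B\sqrt n\,\|\theta^{(k-1)}\|_2\le Bn\|\theta^{(k-2)}\|_\infty.\qquad\Box$$

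We measure the signals on the scale
$$\rho_j^{(k)}=nc_L|v_ja_j^{(k)}|/\lambda.$$
Put $R_n=nb/\lambda$, $\bar\gamma_n=g(\tau I)/s$, $\chi_n=\bar\gamma_n/\|\bar\gamma_n\|_n$ and $A_n=I+2\chi_n\chi_n^T/n$. By Lemma A.4(a), $\|\bar\gamma_n\|_n$ is almost surely bounded above and away from zero for large $n$. Define
$$\tau'=\frac{p\|g(\tau I)\|_2^2}{\lambda\xi^2}=\frac{pb^2}{n\lambda}\|\bar\gamma_n\|_n^2=R_n\frac{\tau s}n\|\bar\gamma_n\|_n^2.\tag{A.12}$$
By (A.2), $\tau'\le n/(\lambda\xi)\le n$.

**Lemma A.7 (First reweighting).** *Let $c_{0n}$ and $c_{1n}$ be the quantities of Lemma A.5 for $\tau I$ and $\tau'A_n$, respectively. Then*
$$\rho_j^{(1)}=v_j^4\,c_L\,c_{0n}^2\,c_{1n}\,R_n^2\,s(\tau')\{1+o_p(1)\}.$$

**Proof.** By (A.11) and Lemma A.5, $a_j^{(0)}=b\{v_jc_{0n}+o_p(1)\}$. In view of (A.4), it suffices to prove that
$$\langle\mathbf x_{[,j]},g^{(1)}\rangle_n=s(\tau')\{v_jc_{1n}+o_p(1)\}.\tag{A.13}$$
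Here $g^{(1)}=g(K_1)$, where $K_1=\lambda^{-1}\sum_j(\hat\beta_j^{(0)})^2\mathbf x_{[,j]}\mathbf x_{[,j]}^T$. By passing to subsequences, we may consider two cases separately.

Suppose first that $p<n^{2+\epsilon}$. Then $\tau'\to0$, so $s(\tau')=1$ eventually and $c_{1n}\to c_L$. Lemma A.6 gives
$$\|K_1\|_2=O_p(nb^2+pb^2\ln n/n)=O_p(n^{-\epsilon}\ln n).$$
By Lemma A.2, $B\|g^{(1)}-g_L\|_1=o_p(n)$. Since $\langle\mathbf x_{[,j]},g_L\rangle_n\to v_jc_L$ in probability, (A.13) follows.

Now suppose that $p\ge n^{2+\epsilon}$. We use the concentration argument of Milman (1971). For a unit vector $u$, the norm $\|Z^Tu\|_4$ is a 1-Lipschitz function of a standard Gaussian vector, with median asymptotic to $(3p)^{1/4}$. For fixed small $t>0$ and large $n$, its relative deviation from $(3p)^{1/4}$ exceeds $t$ with probability at most $2\exp(-Ct^2\sqrt p)$.

The unit sphere has a $t$-net of size at most $(3/t)^n$, and $n=o(\sqrt p)$. A union bound and the triangle inequality therefore give
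$$\sup_{\|u\|_2=1}\big|p^{-1}\|Z^Tu\|_4^4-3\big|=o_p(1).$$
Polarizing this quartic form yields
$$\sup_{\|u\|_2=1}\Big\|\frac1p\sum_{j>q}(\mathbf x_{[,j]}^Tu)^2\mathbf x_{[,j]}\mathbf x_{[,j]}^T-I-2uu^T\Big\|_2=o_p(1).$$

Take $u=g^{(0)}/\|g^{(0)}\|_2$ and use (A.11). The noise part of $K_1$ then equals $\tau'\{A_n+o_p(1)\}$ in operator norm. The signal part has norm $O_p(nb^2/\lambda)$, which is $o_p(\tau')$ by (A.12). Lemmas A.2 and A.5 give (A.13). $\Box$

**Lemma A.8 (Later iterations).** *Each of the following holds with probability tending to one.*

*(a) If $\rho_j^{(1)}\to0$ in probability, then $a_j^{(k)}\to0$ as $k\to\infty$. If $\rho_j^{(1)}\to\infty$ in probability, then $\liminf_k|a_j^{(k)}|\ge c$, where $c>0$ does not depend on $n$.*

*(b) Suppose that $\rho_j^{(1)}\to\rho_j\in(0,\infty)$ in probability for all $j\le q$. Then the first conclusion of (a) holds if $\rho_j<1$, and the second holds if $\rho_j>1$.*

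*If every signal satisfies one of these two conclusions, CoxBAR fits the model $S$ formed by the signals that satisfy the second.*

**Proof.** *Step 1: the limiting score.* Let $L_n(a)=\{l(X_1a)-l(0)\}/n$, and in this step let $\mathbf x$ denote the $q$ signal covariates. Pointwise in probability,
$$L_n(a)\to L(a)=a^TE(\delta\mathbf x)-\int\ln E(e^{a^T\mathbf x}\mid\tilde T\ge t)\,dF_1(t).$$
For risk sets of size at least $\varepsilon n$, this follows from the uniform law of large numbers. For a risk set of size $m$, Jensen's inequality bounds the absolute logarithm of the average of $e^{a^T\mathbf x_i}$ by $\ln(m^{-1}\sum_{i\le n}e^{|a^T\mathbf x_i|})$. The smaller risk sets therefore contribute $O_p(\varepsilon\ln(1/\varepsilon))$.

By concavity, $L_n$ and its gradient converge uniformly on compact sets (cf. Andersen and Gill, 1982, Theorem II.1). Splitting $\mathbf x$ into $vz$ and an independent Gaussian remainder gives
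$$\nabla L(a)=-\pi_1a+vQ(v^Ta),\qquad Q(r)=\pi_1r+\int\{\mu_t(r_0)-\mu_t(r)\}\,dF_1(t).$$
Thus $0\le Q'<\pi_1$. Also $Q(0)=c_L$, because $\nabla L_n(0)=X_1^Tg_L/n$.

The function $L$ is strictly concave and is maximized at $\beta_{01}$. Hence there is a fixed ball $\mathcal B$, centred at zero, outside which $L_n<-1$ with probability tending to one. On $\mathcal B$, $L_n$ is strongly concave with a fixed positive modulus, again with probability tending to one. To see this, retain in $-\nabla^2L_n$ only the events before a time $t$ with $F_1(t)>0$ and $F(t)<1$. Their contribution converges uniformly to a continuous positive definite matrix.

*Step 2: the recursion.* All error terms in this step are uniform over $k\ge2$. Comparison with $\beta=0$ gives $l(X\hat\beta^{(k)})\ge l(0)$. Lemmas A.1 and A.6 then give $L_n(a^{(k)})\ge-2\omega$ when $\omega<1$. So $a^{(k)}\in\mathcal B$ with probability tending to one.

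By (A.3), $\|\nabla l(\eta)-\nabla l(\eta')\|_1\le n\|\eta-\eta'\|_\infty$. With $w_j=n(a_j^{(k-1)})^2/\lambda$, equation (A.4) therefore reads
$$a_j^{(k)}=w_j\{\partial_jL_n(a^{(k)})+e_{jk}\},\qquad|e_{jk}|\le B\omega^{2^{k-2}}.\tag{A.14}$$
Writing $r=v^Ta^{(k)}$, we obtain
$$a_j^{(k)}=\frac{w_j}{1+\pi_1w_j}\{v_jQ(r)+o_p(1)\}.$$
Multiplying by $\pi_1v_j$ and summing gives $\pi_1r=\alpha Q(r)+o_p(1)$ for some $\alpha\in[0,1]$. If $r<0$, then $Q(r)\ge c_L+\pi_1r$, so $\alpha Q(r)-\pi_1r\ge\min(c_L,\pi_1|r|)$. Hence $r\ge-o_p(1)$ and $Q(r)\ge c_L-o_p(1)$.

On the scale $\rho$, the recursion is
$$\rho_j^{(k)}=(\rho_j^{(k-1)})^2\,\frac{Q(r)/c_L+o_p(1)}{1+\pi_1w_j},\qquad w_j=\frac\lambda n\Big(\frac{\rho_j^{(k-1)}}{v_jc_L}\Big)^2.\tag{A.15}$$
Consequently there is a constant $C$ such that, with probability tending to one, for all $k\ge2$,
$$C^{-1}\min\{(\rho_j^{(k-1)})^2,n/\lambda\}\le\rho_j^{(k)}\le C(\rho_j^{(k-1)})^2.$$
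Once $\rho_j^{(k)}\le1/(2C)$, the sequence decreases to zero. Once $\rho_j^{(k)}\ge2C$, it at least doubles until it reaches $n/(C\lambda)$, and it stays at or above that level. This proves (a).

In case (b), induction in (A.15) gives $a^{(k)}=o_p(1)$ and $\rho_j^{(k)}\to\rho_j^{2^{k-1}}$ for each fixed $k$. If $\rho_j\ne1$, one of the two preceding alternatives applies at a sufficiently large fixed $k$. This proves (b).

*Step 3: convergence.* Fix a large $n$ and work on the events above. The coefficients outside $S$, including the noise coefficients by Lemma A.6, tend to zero. By (A.14), as $k\to\infty$,
$$\partial_jL_n(a_S^{(k)},0)=\frac\lambda n\,\frac{a_j^{(k)}}{(a_j^{(k-1)})^2}+o(1),\qquad j\in S.$$
These coordinates are bounded and eventually bounded away from zero. Let $\Delta=\limsup_{k,k'\to\infty}\|a_S^{(k)}-a_S^{(k')}\|_2$. Subtracting the equations at $k$ and $k'$ and using strong concavity gives $\Delta\le C'(\lambda/n)\Delta$, so $\Delta=0$.

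The limit therefore exists, and its normalized score in the model $S$ is $O(\lambda/n)$. The maximum partial likelihood estimator of that model lies in $\mathcal B$. By strong concavity, the two differ by $O(\lambda/n)$. $\Box$

**Proof of Theorem 2.3.** Since $\tau'\le n$, Lemma A.7 shows that $\rho_j^{(1)}$ has exact order $R_n^2\min\{1,(\tau')^{-1/2}\}$ in probability. Here $R_n=\ell^{1/3}/D_n$. Also $\tau s/n\le\ell$, with equality for $\tau\ge n^2$, while $\ell=1$ for $\tau\le n^2$. By (A.12), the order of $\rho_j^{(1)}$ therefore lies between
$$\min(D_n^{-2},D_n^{-3/2})\quad\text{and}\quad\max(D_n^{-2},D_n^{-3/2}).$$
Lemma A.8(a) and Lemma A.6 prove parts (a) and (b).

Now let $D_n\to D\in(0,\infty)$. In regimes L and N, $\ell=1$ and $\tau s/n\to0$. Hence $\tau'\to0$ and $c_{1n}\to c_L$. The limit of $c_{0n}$ is $c_L$ or $c_N$, respectively, so $\rho_j^{(1)}\to(\kappa_j/D)^2$.

In regime W, $\bar\gamma_n\to\psi_W$ strongly and $\tau'\sim R_n\ell\|\psi_W\|^2\to\infty$. Since $\tau'\le n$, the first reweighted fit lies in regime N. Lemma A.4(c) gives $c_{1n}\to c_*$. Therefore
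$$\rho_j^{(1)}\to\frac{v_j^4c_Lc_*c_W^2}{\|\psi_W\|\,D^{3/2}}=(\kappa_j/D)^{3/2}.$$
In all three regimes, Lemma A.8(b) proves part (c). $\Box$

### A.4. Proof of Theorem 2.4

It suffices to argue along subsequences.

(a) If $p<n^{11/4}$, the stated $\xi$ gives $b=n^{-3/4}$ and $\ell=1$. Thus (C5) holds and $D_n\to0$. If $p\ge n^{11/4}$, then $\xi=1$ lies in regime W and (C5) holds. Moreover,
$$D_n=\frac p{p_n^*}\Big\{\frac{\ln n}{1+\ln(p/n^2)}\Big\}^{2/3}.\tag{A.16}$$
If $p/p_n^*\to t\in[0,\kappa)$, then $D_n\to t$. Theorem 2.3(a) or (c) gives the oracle property.

(b) For every $\xi\ge1$,
$$D_n=\frac{\lambda\ell^{1/3}p}{n^2\tau s}\ge\frac{\lambda p}{n^3\ell^{2/3}}.$$
If $\tau/n^2$ is bounded, then $\ell$ is bounded and $D_n\to\infty$, so Theorem 2.3(b) applies.

Otherwise, pass to a subsequence in regime W. Since $\xi\ge1$, $D_n$ is at least the right side of (A.16). That expression is increasing in $p\ge n^2$, so $\liminf D_n\ge\liminf p/p_n^*$. By Theorem 2.3(b) or (c), every signal with $\kappa_j<\liminf p/p_n^*$ is removed with probability tending to one. The noise coefficients vanish by Lemma A.6, and both assertions follow. $\Box$
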